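# Velocity jumps do no work: the low-temperature transition rate of the BOUNCE dynamics in a double well

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the BOUNCE dynamics of Monmarché, Weisman, Lagardère and Piquemal, long-range forces act on each atom through random elastic reflections of its velocity. These reflections do no work. We ask at what rate such a dynamics crosses an energy barrier. We consider the continuous-time process with unit masses, in a smooth periodic double-well potential of any dimension, under non-degeneracy conditions on the forces at the saddle point. We prove an Eyring–Kramers formula as the inverse temperature $\beta$ tends to infinity. The Arrhenius factor is that of the Langevin dynamics, but at fixed friction $\gamma$ the prefactor tends to zero. The signature of an explicit matrix, built from the Hessian and the short-range forces at the saddle, decides between two laws. In the first, the prefactor is equivalent to an explicit multiple of $\gamma/\beta$. In the second, it is equivalent to a multiple of $\beta^{-1/2}$ that does not depend on $\gamma$. The formula is uniform for $\beta^{-\alpha}\le\gamma\le\beta$, with $\alpha<1/2$. In the first case, the best friction in this range is of order $\sqrt\beta$.

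## I. Introduction

The cost of a molecular dynamics simulation is largely set by two things: the evaluation of long-range forces, and the time spent waiting for transitions between metastable conformations. The BOUNCE method [1] addresses the first. Short-range forces are integrated as in the Langevin dynamics, while each long-range pair force reflects the velocity of an atom at random times. The Boltzmann–Gibbs measure is preserved. The saving is useful provided that sampling is not slowed down, which is assessed in [1] through the self-diffusion coefficient of water. Later works introduced jump mechanisms closer to Hamiltonian motion [2,3] and studied the long-time convergence and discretization of the hybrid process [4]. To our knowledge, the effect of the bounces on the rate of rare transitions has not been determined.

For the Langevin dynamics at low temperature, this rate is given by the formula of Kramers [5], proved in [6,7]. Similar formulas hold for linear Boltzmann equations [8] and for adaptive and third-order Langevin dynamics [9,10]. For piecewise deterministic samplers, the small eigenvalues were located in [11], and sharp formulas were obtained in dimension one in [12,13]. In these works the whole force is handled by one type of mechanism, and it vanishes at the saddle point. In BOUNCE only the sum of the forces vanishes there: an atom falls under the short-range force and is held up by incessant bounces. Agrawal, Bierkens and Roberts [14] showed that opposing jump rates make the subsampled Zig-Zag process diffusive near a mode. When a jump rate is opposed to a true force, there is a further effect, because the force does work and the jump does not.

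This paper computes the resulting transition rate for a smooth periodic double well with a non-degenerate force decomposition. Near the saddle, each atom diffuses slowly in the directions orthogonal to its short-range force. It diffuses much more slowly along this force, where the work must be supplied by the thermostat. At fixed friction, the rate loses a factor of order $\sqrt\beta$ with respect to Kramers' formula if the barrier can be crossed using the former directions only. Otherwise it loses a factor of order $\beta$.

We first recall the process, then state and interpret the results. We next treat one atom under constant forces, and finally the full system. Three tools are borrowed: the hypocoercive functional of Dolbeault, Mouhot and Schmeiser [15], applied away from the low-lying modes in the spirit of [8,11]; error-function quasimodes [16,7]; and the correctors of homogenization theory [17]. The main new ingredient is an estimate on the corrector that loses only logarithms when the thermostat becomes negligible compared to the bounces.

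## II. Method

### A. The BOUNCE process

Consider $N$ atoms of unit mass in dimension $n\ge1$ (in practice $n=3$), and set $d=nN$. The positions are $q\in\mathbb T^d=(\mathbb R/\mathbb Z)^d$. The velocities are $v\in\mathbb R^d=E_1\oplus\dots\oplus E_N$, where $E_i\simeq\mathbb R^n$ corresponds to atom $i$. The gradient of the potential energy $U$ is decomposed into $C^\infty$ vector fields,
$$\nabla U=F_0+\sum_{a=1}^K F_a .$$
We call $F_0$ the short-range force. Each $F_a$ with $a\ge1$ takes all its values in one of the spaces $E_i$, and we say that it acts on atom $i$. This is the structure of the fields $A_iF_{i,j}$ of [1, Section IV].

Let $R_a(q)$ be the orthogonal reflection in the hyperplane $F_a(q)^\perp$, or the identity if $F_a(q)=0$. Write $\delta_a\varphi(q,v)=\varphi(q,R_a(q)v)-\varphi(q,v)$. The process has generator
$$\mathcal L=v\cdot\nabla_q-F_0\cdot\nabla_v+\beta\sum_{a=1}^K(v\cdot F_a)_+\,\delta_a+\gamma\left(\beta^{-1}\Delta_v-v\cdot\nabla_v\right).$$
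It preserves the probability measure $\mu\propto e^{-\beta(U(q)+|v|^2/2)}$. We denote by $P_t$ its semigroup on $L^2_0(\mu)$, the space of square-integrable functions with mean zero.

### B. Separating the time scales

Set
$$\varepsilon=\beta^{-1/2},\qquad u=v/\varepsilon,\qquad \eta=\gamma\varepsilon .$$
In the variables $(q,u)$ we have $\mu=\bar\mu\otimes\nu$, where $\bar\mu=Z^{-1}e^{-\beta U}dq$ and $\nu$ is the standard Gaussian measure. The generator becomes
$$\mathcal L=\varepsilon\,u\cdot\nabla_q+\varepsilon^{-1}(G_q+\eta O),\tag{1}$$
with
$$G_q=-F_0(q)\cdot\nabla_u+\sum_{a=1}^K(u\cdot F_a(q))_+\delta_a,\qquad O=\Delta_u-u\cdot\nabla_u .$$

Let $z$ be a critical point of $U$, and write $G=G_z$. As we check in Section III C, the operator $Q_\eta=(-G-\eta O)^{-1}$ is well defined on $L^2_0(\nu)$. For $b\in\mathbb R^d$, define the corrector $\chi_b$ and the mobility matrix $D_\eta$ by
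$$\chi_b=Q_\eta(b\cdot u),\qquad D_\eta b=\int u\,\chi_b\,d\nu .\tag{2}$$
Thus $D_\eta$ is the Green–Kubo matrix of the velocity process with forces frozen at $z$. We will see that it is symmetric and positive definite.

## III. Theoretical settings

### A. The transition rate

**Assumption 1.** $U$ is a Morse function with exactly two local minima $m_1,m_2$. There is a critical point $z$ of index one such that $\{U<U(z)\}$ has two connected components $\Omega_1\ni m_1$ and $\Omega_2\ni m_2$, with $\overline\Omega_1\cap\overline\Omega_2=\{z\}$.

Let $H=\nabla^2U(z)$, and let $f_i\in E_i$ be the component of $F_0(z)$ on atom $i$. Define the $N\times N$ matrix
$$\Gamma_{ij}=f_i\cdot H^{-1}f_j .$$

**Assumption 2.** For each $i$, the non-zero vectors $F_a(z)$, $a\ge1$, that act on atom $i$ span $E_i$. They cannot be divided into two non-empty mutually orthogonal families, and none of them is orthogonal to $f_i$. Moreover $\det\Gamma\ne0$.

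These are conditions of general position once at least $n$ long-range forces act on each atom. Like $H^{-1}$, the matrix $\Gamma$ has at most one negative eigenvalue.

The matrix $D_\eta H$ is similar to $D_\eta^{1/2}HD_\eta^{1/2}$, so it has exactly one negative eigenvalue, which we call $-\rho(\eta)$. Set
$$\omega=\frac1{\sqrt\beta}\,\rho\Big(\frac{\gamma}{\sqrt\beta}\Big),\qquad k=\frac{\omega}{2\pi}\sum_{j=1}^2\sqrt{\frac{\det\nabla^2U(m_j)}{|\det H|}}\;e^{-\beta(U(z)-U(m_j))}.\tag{3}$$
Let $\psi_0$ be the function $\mathbf 1_{\Omega_1}(q)$, centred and normalized in $L^2(\mu)$. Let $\mathcal P_0$ be the orthogonal projection onto its span.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and fix $\alpha\in[0,1/2)$. As $\beta\to\infty$, the following holds in operator norm on $L^2_0(\mu)$, uniformly for $\beta^{-\alpha}\le\gamma\le\beta$. The generator is invertible and*
$$\|k(-\mathcal L)^{-1}-\mathcal P_0\|\to0 .\tag{4}$$
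*Moreover $-\mathcal L$ has a simple real eigenvalue $\lambda=(1+o(1))k$. Its spectral projection $\mathcal P$ satisfies $\|\mathcal P-\mathcal P_0\|\to0$, and there are constants $c,C>0$ such that, for all $t\ge0$,*
$$\|P_t-e^{-\lambda t}\mathcal P\|\le Ce^{-ct/\Lambda},\qquad \Lambda:=\gamma+\beta/\gamma .\tag{5}$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\Gamma$ has a negative eigenvalue $-\kappa$, then $\omega\asymp\min(\gamma/\beta,\,1/\gamma)$, and*
$$\omega\sim\frac{n\gamma}{\kappa\beta}\qquad\text{as }\gamma/\sqrt\beta\to0 .$$

*(b) If $\Gamma$ is positive definite, then $\omega\asymp\min(\beta^{-1/2},\,1/\gamma)$, and*
$$\omega\sim\frac{\rho_0}{\sqrt\beta}\qquad\text{as }\gamma/\sqrt\beta\to0 .$$
*Here $-\rho_0<0$ is the smallest eigenvalue of $D_0H$, where the limit $D_0=\lim_{\eta\to0}D_\eta$ exists.*

The symbol $\asymp$ denotes two-sided bounds with constants independent of $\beta$ and $\gamma$. Both theorems are proved in Section V.

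### B. Interpretations

By (5), $\lambda$ is the rate of convergence to equilibrium. By (4), the asymptotic variance of the time average of a centred observable $g$ is
$$2\langle g,(-\mathcal L)^{-1}g\rangle=\frac2k\left(\langle g,\psi_0\rangle^2+o(\|g\|^2)\right).$$
Thus $k$ is the sampling rate for observables that distinguish the wells.

Kramers' formula for the Langevin dynamics at fixed friction is (3) with $\omega=\sqrt{\gamma^2/4+|H_-|}-\gamma/2$, where $H_-$ is the negative eigenvalue of $H$. This is independent of $\beta$ and decreasing in $\gamma$. For BOUNCE, $\omega\le C\beta^{-1/2}$ for every friction in the range considered. In case (a) the rate is proportional to the friction when $\gamma\ll\sqrt\beta$, as in Kramers' weak-friction regime, and it is largest when $\gamma\asymp\sqrt\beta$.

Here is an informal explanation. Bounces preserve the kinetic energy, a fact used in [1] to obtain a Lyapunov function. Since each bounce involves a single atom, they preserve the kinetic energy of every atom. With forces frozen at $z$, the $N$ quantities
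$$\tfrac12|v_i|^2+f_i\cdot q_i$$
are therefore changed only by the thermostat, which makes them diffuse with coefficient $n\gamma/\beta^2$. The kinetic term stays of order $1/\beta$, so the coordinate $f_i\cdot q_i$ has mobility $n\gamma/\beta$. In the directions orthogonal to
$$W=\operatorname{span}(f_1,\dots,f_N),$$
the bounces act as a friction of order $\sqrt\beta$.

Now $\mathbb R^d=W^\perp\oplus H^{-1}W$. This sum is orthogonal for the quadratic form $H$, whose matrix on the second summand is $\Gamma$. Hence case (b) occurs exactly when $H$ has a negative direction in $W^\perp$. In other words, the system can then slide off the saddle without the short-range force doing work on any atom, to first order.

Both cases occur. For $N=1$ and $n\ge2$, the sign of $\Gamma=f_1\cdot H^{-1}f_1$ depends on the direction of $f_1$, which can be prescribed by choosing constant fields $F_a$. For $n=1$ we are always in case (a). In particular, for $n=N=1$ and $F_0(z)\neq0$,
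$$\omega\sim\frac{\gamma\,|U''(z)|}{\beta\,F_0(z)^2}.$$

### C. Markov generator and Gaussian estimates

From now on $c,C$ denote positive constants independent of $\beta,\gamma,\eta$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$ or $L^2(\mu)$, according to the variables involved. For functions of $u$, let $\mathcal H^s$ be the space with norm $\|\chi\|_s=\|(1-O)^{s/2}\chi\|$, and set $\|\chi\|_*=\|(1+|u|^2)\chi\|$.

Expansion in Hermite polynomials gives the following facts.

- Orthogonal changes of variable are isometries of $\mathcal H^s$.
- Partial derivatives, and multiplication by a function bounded by $C|u|$, are bounded from $\mathcal H^1$ to $L^2$ and from $L^2$ to $\mathcal H^{-1}$.
- If $\chi$ is centred, then $\|\chi\|=\|\nabla\chi\|_{-1}\le\|\nabla\chi\|$.

Let $J\varphi(q,u)=\varphi(q,-u)$. Integration by parts and the changes of variable $u\mapsto R_au$ give, in $L^2(\nu)$,
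$$G_q^*=JG_qJ-u\cdot\nabla U(q),\qquad\text{hence}\qquad\int G_q\chi\,d\nu=-\nabla U(q)\cdot\int u\chi\,d\nu .\tag{6}$$
It follows that $G$ preserves $\nu$, that $G^*=JGJ$, and that $\mathcal L^*=J\mathcal LJ$. The Dirichlet forms are
$$\mathcal E(\varphi):=\langle-\mathcal L\varphi,\varphi\rangle=\gamma\|\nabla_u\varphi\|^2+\frac1{4\varepsilon}\sum_a\int|u\cdot F_a|(\delta_a\varphi)^2d\mu,\tag{7}$$
$$\mathcal E_0(\chi):=\langle-(G+\eta O)\chi,\chi\rangle=\eta\|\nabla\chi\|^2+\frac14\sum_a\int|u\cdot F_a(z)|(\delta_a\chi)^2d\nu .\tag{8}$$

These identities extend from $C_c^\infty$ to the domains of the generators. Indeed, the Langevin generator $\mathcal L_0$ with potential $U$ is maximal dissipative with core $C_c^\infty$ ([18, Chapter 5]; the argument is the same on the torus). For fixed $\beta,\gamma$, the difference $\mathcal L-\mathcal L_0$ is dissipative and bounded by a multiple of $\|\varphi\|+\|\nabla_u\varphi\|$. Since $\gamma\|\nabla_u\varphi\|^2=\langle-\mathcal L_0\varphi,\varphi\rangle$, its relative bound is zero. So $\mathcal L$ is maximal dissipative with the same domain and core, and Dynkin's formula identifies it with the generator of the process. Likewise $G+\eta O$, with domain $\mathcal H^2$, generates the frozen velocity process.

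By (8), the semigroup of the latter process, minus the mean, has norm at most $e^{-\eta t}$ on $L^2(\nu)$. Its norm on $L^\infty$ is at most $2$. Interpolating and integrating in time, we get for centred $s$
$$\|Q_\eta s\|\le\eta^{-1}\|s\|,\qquad\|Q_\eta s\|_{L^4}\le C\eta^{-1}\|s\|_{L^4}.\tag{9}$$
Finally $Q_\eta^*=JQ_\eta J$, so $D_\eta$ is symmetric. It is positive definite because $b\cdot D_\eta b=\mathcal E_0(\chi_b)$.

## IV. A first example: one atom under constant forces

In this section we fix an atom $i$ and work in $E_i\simeq\mathbb R^n$. We write $f=f_i$, and $F_a$ for the non-zero vectors $F_a(z)$ acting on this atom. Since $\nabla U(z)=0$, we have $f+\sum_aF_a=0$. Set $\ell=1+|\log\eta|$.

### A. The Poisson equation

The bound (9) uses only the thermostat. The drift and the reflections improve it considerably.

**Lemma 3.** *Let $s$ be a centred polynomial, $0<\eta\le1$ and $\chi=Q_\eta s$. With a constant depending on $s$,*
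$$\|\chi\|\le C\ell,\qquad\|\chi\|_*\le C\ell^2,\qquad\|\nabla\chi\|\le C\ell\,\eta^{-1/3}.$$

*Proof.* Let $X=1+\|\chi\|$. We have $\mathcal E_0(\chi)=\langle s,\chi\rangle\le CX$, and the equation reads
$$f\cdot\nabla\chi=s+\eta O\chi+\sum_a(u\cdot F_a)_+\delta_a\chi .\tag{10}$$

*Step 1: the weight.* Split the integral defining $\|\chi\|_*$ at $|u|^2=A\ell$, with $A$ a large constant. By Hölder's inequality and (9), the outer part is at most $C\eta^{-1}e^{-cA\ell}\le C$. Therefore
$$\|\chi\|_*\le C\ell X.\tag{11}$$

*Step 2: derivatives.* For $\phi\in C_c^\infty$, differentiate $G\phi$ and use $x\cdot y-|y|^2\le\frac12(|x|^2-|y|^2)$ in the jump terms. This gives, almost everywhere,
$$\nabla G\phi\cdot\nabla\phi\le\tfrac12G(|\nabla\phi|^2)+\sum_a|F_a|\,|\delta_a\phi|\,|\nabla\phi| .$$
Integrating yields $\langle G\phi,-O\phi\rangle\le C\|\phi\|\|\nabla\phi\|$, which extends to $\mathcal H^2$ by density. Pairing $-\eta O\chi=s+G\chi$ with $-O\chi$, we obtain $\eta\|O\chi\|^2\le CX\|\nabla\chi\|$. Since $\|\nabla\chi\|^2\le X\|O\chi\|$, it follows that
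$$\|O\chi\|\le CX\eta^{-2/3},\qquad\|\nabla\chi\|\le CX\eta^{-1/3}.\tag{12}$$
In particular, (10) and (11) give $\|f\cdot\nabla\chi\|\le C\ell X$.

*Step 3: grazing velocities.* The form $\mathcal E_0$ controls $\delta_a\chi$ only away from $F_a^\perp$. Near this hyperplane we use the drift, which crosses it. For $r>0$, let $\sigma(u)=\max(-r,\min(r,u\cdot F_a))$. The identity $\int f\cdot\nabla(\sigma\chi^2)\,d\nu=\int(f\cdot u)\sigma\chi^2d\nu$ gives
$$|f\cdot F_a|\int_{|u\cdot F_a|<r}\chi^2d\nu\le r\int\left(2|\chi||f\cdot\nabla\chi|+|f\cdot u|\chi^2\right)d\nu\le Cr\ell X^2 .$$
The slab is invariant under $R_a$, and $f\cdot F_a\ne0$. Using (8) outside the slab, we get
$$\|\delta_a\chi\|^2\le C\left(r\ell X^2+X/r\right).\tag{13}$$

*Step 4: reflected drifts.* We have $\eta\|O\chi\|_{-1}\le\eta\|\nabla\chi\|\le C\sqrt X$. So (10) gives
$$\|f\cdot\nabla\chi\|_{-1}\le C\Big(\sqrt X+\sum_a\|\delta_a\chi\|\Big).$$
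The same bound holds with $R_af$ in place of $f$, because
$$\big((R_af)\cdot\nabla\chi\big)\circ R_a=f\cdot\nabla\chi+f\cdot\nabla\delta_a\chi .$$
Now $R_af-f$ is a non-zero multiple of $F_a$, so $f$ and the vectors $R_af$ span $\mathbb R^n$. The bound therefore holds for $\|\nabla\chi\|_{-1}=\|\chi\|$. With (13), this gives
$$X^2\le C_1\left(X+r\ell X^2+X/r\right).$$
Choosing $r=1/(2C_1\ell)$ yields $X\le C\ell$. The other two bounds follow from (11) and (12). ∎

### B. The mobility matrix

Let $b^\perp$ denote the component of $b$ orthogonal to $f$, and let $h=(|u|^2-n)/2$.

**Proposition 4.**

1. *For all $\eta>0$, $\ c\min(\eta,\eta^{-1})\le D_\eta\le C\min(1,\eta^{-1})$.*
2. *For $\eta\le1$, $\ b\cdot D_\eta b\ge c|b^\perp|^2$.*
3. *We have $\chi_f=h-2\eta Q_\eta h$. For $\eta\le1$, $\ |D_\eta f|\le C\eta\ell$ and $f\cdot D_\eta f=n\eta+O(\eta^2\ell)$.*
4. *$D_\eta$ converges as $\eta\to0$.*

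*Proof.* Write $\hat F_a=F_a/|F_a|$ and $t_a=u\cdot\hat F_a$. Suppose that $g\circ R_a=-g$ and $|g|\le|t_a|(1+|u|)$. By the Cauchy–Schwarz inequality and (8),
$$|\langle\chi,g\rangle|=\tfrac12|\langle\delta_a\chi,g\rangle|\le C\,\mathcal E_0(\chi)^{1/2}.\tag{14}$$
Since $b\cdot u$ is a linear combination of the $t_a$, we get $\mathcal E_0(\chi_b)=\langle\chi_b,b\cdot u\rangle\le C|b|\mathcal E_0(\chi_b)^{1/2}$. Together with (9), this proves the upper bound in 1.

For the lower bounds, test the equation for $\chi_b$ against $w\cdot u$. Using $G^*=JGJ$ and $f=-\sum F_a$, we find
$$b\cdot w=\Big\langle\chi_b,\ \eta\,w\cdot u+\sum_a(F_a\cdot w)\left(1-t_a^2+t_a|t_a|\right)\Big\rangle .\tag{15}$$
Taking $w=b$ gives $|b|\le C(1+\eta)\|\chi_b\|\le C(1+\eta)\eta^{-1/2}\mathcal E_0(\chi_b)^{1/2}$, which completes 1.

Now take $w=b^\perp$. Then $\sum_aF_a\cdot w=0$, and the even part of the sum in (15) is $-u\cdot Bu$, where $B=\sum_a(F_a\cdot w)\hat F_a\hat F_a^T$ has trace zero. A symmetric matrix that commutes with every $R_a$ has every $F_a$ as an eigenvector, so it is scalar by Assumption 2. Taking orthogonal complements, every traceless symmetric matrix lies in the sum of the ranges of the maps $S\mapsto S-R_aSR_a$. Thus
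$$B=\sum_a(B_a-R_aB_aR_a),\qquad|B_a|\le C|w| .$$
The quadratic form of the $a$-th term changes sign under $R_a$, so it is divisible by $t_a$. Hence (14) applies to it, as it does to $t_a|t_a|$. Moreover $\eta\|\chi_b\|\le\mathcal E_0(\chi_b)^{1/2}$ for $\eta\le1$. So (15) gives $|b^\perp|\le C\mathcal E_0(\chi_b)^{1/2}$, which is 2.

Reflections preserve $h$, and $Oh=-2h$. Therefore $-(G+\eta O)h=f\cdot u+2\eta h$, which is the formula for $\chi_f$. As $h$ is even, $D_\eta f=-2\eta\int u\,Q_\eta h\,d\nu$, and this is $O(\eta\ell)$ by Lemma 3. Since $Q_\eta^*(f\cdot u)=-J\chi_f$,
$$f\cdot D_\eta f=2\eta\langle\chi_f,h\rangle=2\eta\|h\|^2-4\eta^2\langle Q_\eta h,h\rangle=n\eta+O(\eta^2\ell).$$

Finally, $Q_\eta-Q_{\eta'}=(\eta-\eta')Q_\eta OQ_{\eta'}$. For $\eta/2\le\eta'\le\eta\le1$, Lemma 3 gives
$$|b\cdot(D_\eta-D_{\eta'})b|\le\eta\,\|\nabla Q_\eta(b\cdot u)\|\,\|\nabla Q_{\eta'}(b\cdot u)\|\le C\ell^2\eta^{1/3}|b|^2 .$$
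Summing over dyadic values of $\eta$ proves 4. ∎

## V. The full BOUNCE process

The operator $G+\eta O$ is a sum of operators acting on one atom each. Hence $\chi_b$ is a sum of one-atom correctors and $D_\eta$ is block diagonal. The results of Section IV apply to each block. From now on $b^\perp$ is the component of $b$ orthogonal to $W$, and $h_i=(|u_i|^2-n)/2$, where $u_i$ is the component of $u$ in $E_i$.

### A. The unstable direction: proof of Theorem 2

The smallest eigenvalue of $D_\eta^{-1/2}H^{-1}D_\eta^{-1/2}$ is $-1/\rho$. Therefore
$$\rho=\min\{\xi\cdot D_\eta\xi\ :\ \xi\cdot H^{-1}\xi=-1\}.$$
Let $\xi=\xi(\eta)$ be a minimizer. Then $|\xi|\ge c$ and
$$D_\eta\xi=-\rho H^{-1}\xi .\tag{16}$$
Write $\xi=w+\xi^\perp$ with $w=\sum_i\zeta_if_i$.

For $\eta\ge1$, Proposition 4.1 gives $\rho\asymp1/\eta$ and $|\xi|\le C$. Now let $\eta\le1$. By Proposition 4,
$$c\left(\eta|\xi|^2+|\xi^\perp|^2\right)\le\rho\le C .\tag{17}$$

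*Case (a).* Use the test vector $\sum_i\zeta'_if_i$, where $\Gamma\zeta'=-\kappa\zeta'$ and $|\zeta'|^2=1/\kappa$. It gives $\rho\le(n\eta+C\eta^2\ell)/\kappa$. By (17), $\rho\asymp\eta$, $|\xi|\le C$ and $|\xi^\perp|\le C\sqrt\eta$. The constraint then reads $\zeta\cdot\Gamma\zeta=-1+O(\sqrt\eta)$, so $\kappa|\zeta|^2\ge1-C\sqrt\eta$. By Proposition 4.3,
$$\rho\ge w\cdot D_\eta w+2\xi^\perp\cdot D_\eta w\ge n\eta|\zeta|^2-C\eta^{3/2}\ell .$$
Hence $\rho\sim n\eta/\kappa$ as $\eta\to0$.

*Case (b).* Since $\Gamma$ is positive definite, the constraint implies $-1\ge c|w|^2-C|\xi^\perp|^2$. With (17), this gives $|\xi|\le C$, $|\xi^\perp|\ge c$ and $\rho\asymp1$. By Proposition 4.4 and continuity of eigenvalues, $\rho\to\rho_0>0$.

Since $\omega=\varepsilon\rho$ and $\eta=\gamma\varepsilon$, Theorem 2 follows. ∎

We record that, in both cases,
$$|\xi|\le C,\qquad\omega\le C\min(\varepsilon,\gamma^{-1}),\qquad\eta+|\xi^\perp|^2\le C\rho\ \ (\eta\le1),\qquad\eta^{-1}\le C\rho\ \ (\eta\ge1).\tag{18}$$
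In the rest of the paper $\beta$ is large and $\beta^{-\alpha}\le\gamma\le\beta$. Then $\eta$, $\omega$ and $\Lambda$ lie between fixed powers of $\beta$, while $k$ is exponentially small.

### B. Relaxation inside the wells

The overdamped operator $\mathcal A=-\varepsilon^2\Delta+\nabla U\cdot\nabla$ is self-adjoint on $L^2(\bar\mu)$, with quadratic form $\varepsilon^2\|\nabla g\|^2$. We use the following classical result on the Witten Laplacian [19]. For a Morse function on a compact manifold, there is $c>0$ such that, for large $\beta$, the number of eigenvalues of $\mathcal A$ in $[0,c]$ equals the number of local minima. Here this number is two. Let $\psi$ be a normalized real eigenfunction for the second eigenvalue.

Let $\Pi$ denote integration in $u$ with respect to $\nu$. Decompose $\varphi\in L_0^2(\mu)$ orthogonally as
$$\varphi=\langle\varphi,\psi\rangle\psi+\varphi^\flat+\varphi^\sharp,\qquad\varphi^\sharp=\varphi-\Pi\varphi .$$
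By (7), $\|\varphi^\sharp\|^2\le\|\nabla_u\varphi\|^2\le\mathcal E(\varphi)/\gamma$. Following [15], set
$$\mathcal B\varphi=\varepsilon\,u\cdot\nabla\mathcal A^{-1}\varphi^\flat .$$

**Lemma 5.** *We have $\|\mathcal B\|\le C$. For centred $\varphi$ in the domain of $\mathcal L$,*
$$\|\varphi^\flat\|^2+\|\varphi^\sharp\|^2\le2\langle\mathcal L\varphi,\mathcal B\varphi\rangle+C\Lambda\mathcal E(\varphi),\qquad|\langle\varphi,\mathcal B\mathcal L\varphi\rangle|\le\Lambda\mathcal E(\varphi).$$

*Proof.* Let $g=\mathcal A^{-1}\varphi^\flat$. The bound on the third eigenvalue gives $\|\mathcal B\varphi\|=\varepsilon\|\nabla g\|\le C\|\varphi^\flat\|$. Bochner's identity
$$\|\mathcal Ag\|^2=\varepsilon^4\|\nabla^2g\|^2+\varepsilon^2\langle\nabla g,\nabla^2U\,\nabla g\rangle$$
then gives $\varepsilon^2\|\nabla^2g\|\le C\|\varphi^\flat\|$. By (1),
$$\|\mathcal L^*\mathcal B\varphi\|\le C(\varepsilon^{-1}+\gamma)\|\varphi^\flat\| .$$
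Testing against functions of $q$ shows that $\Pi\mathcal L^*\mathcal B\varphi=\mathcal Ag=\varphi^\flat$. Hence
$$\langle\mathcal L\varphi,\mathcal B\varphi\rangle=\|\varphi^\flat\|^2+\langle\varphi^\sharp,\mathcal L^*\mathcal B\varphi\rangle\ge\tfrac12\|\varphi^\flat\|^2-C(\beta+\gamma^2)\|\varphi^\sharp\|^2,$$
which gives the first inequality.

For the second, let $g'=\mathcal A^{-1}(\mathcal L\varphi)^\flat$. Then
$$\|\mathcal B\mathcal L\varphi\|^2=\langle g',\mathcal Ag'\rangle=\langle\mathcal L^*g',\varphi\rangle=-\langle\mathcal B\mathcal L\varphi,\varphi^\sharp\rangle .$$
So $\|\mathcal B\mathcal L\varphi\|\le\|\varphi^\sharp\|$. Since $\Pi\mathcal B=0$, we get $|\langle\varphi,\mathcal B\mathcal L\varphi\rangle|\le\|\varphi^\sharp\|^2\le\Lambda\mathcal E(\varphi)$. ∎

### C. An approximate committor

Near the saddle, write $q=z+y$ and $x=y/\varepsilon$. Let $\Phi$ be the standard normal distribution function. We first build a function $\theta(q)$ that equals $\Phi(\xi\cdot x)$ near $z$ and $\mathbf 1_{\Omega_1}$ in the wells.

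The matrix $H+2\xi\xi^T$ has at least $d-1$ positive eigenvalues, and its determinant is $(1+2\xi\cdot H^{-1}\xi)\det H=|\det H|$. It is therefore positive definite, uniformly in $\eta$ because $\xi$ is bounded. On a fixed Morse neighbourhood $V$ of $z$, we thus have
$$U(z+y)-U(z)+(\xi\cdot y)^2\ge c|y|^2 .\tag{19}$$
In particular $\xi\cdot y$ does not vanish on the two connected sets $(\overline\Omega_j\cap V)\setminus\{z\}$. These contain opposite points of the unstable axis of $H$. Replacing $\xi$ by $-\xi$ if necessary, $\xi\cdot y$ is positive on the first and negative on the second.

Fix $U_*$ with $\max_jU(m_j)<U_*<U(z)$, and $r>0$ with $\overline B(z,2r)\subset V\cap\{U>U_*\}$. By Assumption 1 and compactness, for a small fixed $\tau>0$ the set $\{U\le U(z)+2\tau\}\setminus B(z,r)$ is a disjoint union of compact sets $S_j\supset\overline\Omega_j\setminus B(z,r)$. For $\tau$ small enough, $\xi\cdot y$ is positive on $S_1\cap B(z,2r)$ and negative on $S_2\cap B(z,2r)$.

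Take two smooth switching functions with values in $[0,1]$. The function $\mathsf s_1$ equals one on $(-\infty,U(z)+\tau]$ and is supported in $(-\infty,U(z)+2\tau)$. The function $\mathsf s_2$ equals one near $\overline B(z,r)$ and is supported in $B(z,2r)$. Define
$$\theta=\mathsf s_1(U)\left[\mathsf s_2\,\Phi(\xi\cdot x)+(1-\mathsf s_2)\mathbf 1_{S_1}\right].$$
This function is smooth and takes values in $[0,1]$. It equals $\mathbf 1_{\Omega_1}$ on $\{U\le U_*\}$, and it equals $\Phi(\xi\cdot x)$ on a small fixed ball $V_0$ centred at $z$. We take $V_0$ so small that some $d$ of the fields $F_a$, $a\ge1$, form a basis of $\mathbb R^d$ at every point of $\overline V_0$.

Set
$$p=\frac{(2\pi\varepsilon^2)^{d/2}\,e^{-\beta U(z)}}{2\pi Z\sqrt{|\det H|}},\qquad p_j=\frac{(2\pi\varepsilon^2)^{d/2}\,e^{-\beta U(m_j)}}{Z\sqrt{\det\nabla^2U(m_j)}} .$$
Laplace's method and (19) give, uniformly in $\xi$,
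$$\int_{V_0}\Phi'(\xi\cdot x)^2d\bar\mu\sim p,\qquad\int_{V_0}(1+|x|^4)\,\Phi'(\xi\cdot x)^2d\bar\mu\le Cp .\tag{20}$$
We also have
$$\int_{\mathbb T^d\setminus V_0}\left(|\nabla\theta|^2+|\nabla^2\theta|^2\right)d\bar\mu\le Ce^{-c\beta}p .\tag{21}$$
Indeed, these derivatives are polynomially bounded in $\beta$, which suffices on $\{U\ge U(z)+\tau\}$. Elsewhere they vanish outside $B(z,2r)$. Inside this ball they are at most $C\varepsilon^{-3}e^{-(\xi\cdot x)^2/2}$, by the sign conditions on $S_1$ and $S_2$, and (19) applies.

Let $\varsigma^2$ be the variance of $\theta$ under $\bar\mu$. Laplace's method gives $\bar\mu(\Omega_j\cap\{U\le U_*\})\sim p_j$, $\ p_1+p_2\to1$ and $\bar\mu(U>U_*)=o(p_1p_2)$. Hence $\varsigma^2\sim p_1p_2$ and
$$\omega p/\varsigma^2\sim\omega p\,(p_1^{-1}+p_2^{-1})=k .\tag{22}$$
The same facts show that $\hat\theta=(\theta-\bar\mu(\theta))/\varsigma$ satisfies $\|\hat\theta-\psi_0\|\to0$. By (20)–(22), $\langle\hat\theta,\mathcal A\hat\theta\rangle\le Ck/\omega$. The third eigenvalue of $\mathcal A$ is at least $c$, so for a suitable sign of $\psi$,
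$$\|\hat\theta-\psi\|^2\le Ck/\omega .\tag{23}$$

We now add the corrector and define
$$\Theta(q,u)=\hat\theta(q)+\varepsilon^2\chi_{\nabla\hat\theta(q)}(u).$$
This is a finite sum of products of smooth functions of $q$ and elements of $\mathcal H^2$, so it lies in the domain of $\mathcal L$.

**Lemma 6.** *As $\beta\to\infty$, uniformly in $\gamma$:*

1. $\|\Theta-\psi\|\to0$;
2. $\|\Pi\mathcal L\Theta\|^2\le C\varepsilon^2\omega k=o(k/\Lambda)$;
3. $\langle\psi,-\mathcal L\Theta\rangle\sim k$;
4. $|\langle\varphi^\sharp,\mathcal L\Theta\rangle|^2\le o(k)\,\mathcal E(\varphi)$, *uniformly in $\varphi$.*

*Proof.* By (8) and (9), $\|\chi_b\|_1\le C|b|/\eta$. As $\|\nabla\hat\theta\|$ is exponentially small, (23) gives 1.

By (1) and (2), the term $\varepsilon u\cdot\nabla\theta$ cancels in $\varsigma\mathcal L\Theta$. There remains
$$\varsigma\,\mathcal L\Theta=\varepsilon^3\,u\cdot\nabla_q\chi_{\nabla\theta}+\varepsilon(G_q-G)\chi_{\nabla\theta}.$$
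By (21) and (22), the part of $\mathcal L\Theta$ over $q\notin V_0$ has squared norm at most $Ce^{-c\beta}k$. It is negligible in 2 and 4. For $q\in V_0$, using $\Phi''(t)=-t\Phi'(t)$, we have
$$\varsigma\,\mathcal L\Theta=\Phi'(\xi\cdot x)\,T_q\chi_\xi,\qquad T_q:=-\varepsilon(\xi\cdot x)(\xi\cdot u)+G_q-G .\tag{24}$$

*Proof of 2.* By (6) and (16),
$$\int T_q\chi_\xi\,d\nu=-\varepsilon(\xi\cdot x)\rho-\nabla U(q)\cdot D_\eta\xi=\rho\,\xi\cdot\left(H^{-1}\nabla U(q)-\varepsilon x\right)=O(\rho\varepsilon^2|x|^2).$$
With (20) and (22), this gives the inequality in 2. By (18), $\Lambda\varepsilon^2\omega\le C(\varepsilon^2+\varepsilon/\gamma)\to0$.

*Proof of 3.* Since $\mathcal L^*\hat\theta=-\varepsilon u\cdot\nabla\hat\theta$,
$$\langle\hat\theta,-\mathcal L\Theta\rangle=\varepsilon^3\int\nabla\hat\theta\cdot D_\eta\nabla\hat\theta\,d\bar\mu\sim\varepsilon\rho\,p/\varsigma^2\sim k .$$
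By (23) and 2, replacing $\hat\theta$ by $\psi$ changes the left-hand side by $O(\varepsilon k)$.

*Proof of 4.* We first show that, for $q\in V_0$,
$$\|T_q\chi\|_{-1}\le C\varepsilon|x|\,\|\chi\|_* .\tag{25}$$
For the multiplication term and the difference of the drifts, this follows from Section III C. Consider one jump term. Let $F,R$ be the force and the reflection at $z$, and $F',R'$ those at $q$, so that $|F'-F|\le C\varepsilon|x|$. The difference of the jump terms is
$$\left[(u\cdot F')_+-(u\cdot F)_+\right](\chi\circ R'-\chi)+(u\cdot F)_+(\chi\circ R'-\chi\circ R).$$
The first part has $L^2$ norm at most $C|F'-F|\|\chi\|_*$. So does the second if $F$ or $F'$ vanishes. Otherwise, $R$ and $R'$ are joined by a path of reflections of length at most $C|F'-F|/|F|$. Test the second part against $\phi\in\mathcal H^1$, and put $g=(u\cdot F)_+\phi$. Differentiating along the path gives
$$|\langle\chi,g\circ R'-g\circ R\rangle|\le C\frac{|F'-F|}{|F|}\,\|\chi\|_*\,\Big\|\frac{|u|\,\nabla g}{1+|u|^2}\Big\|\le C|F'-F|\,\|\chi\|_*\|\phi\|_1 .$$
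This proves (25).

In case (a), the bound (25) is too weak for the kinetic energies contained in $\chi_\xi$, so we treat them separately. For $\eta\le1$, Proposition 4.3 gives $\chi_\xi=\chi^0+\chi^1$, with
$$\chi^0=\sum_i\zeta_ih_i,\qquad\chi^1=\chi_{\xi^\perp}-2\eta\sum_i\zeta_iQ_\eta h_i .$$
For $\eta>1$, set $\chi^0=0$ and $\chi^1=\chi_\xi$. By (18), together with Lemma 3 in the first case and (9) in the second,
$$\|\chi^1\|_*^2\le C\rho\log^4\beta .$$
Since $\int\|\varphi^\sharp\|_1^2d\bar\mu\le2\mathcal E(\varphi)/\gamma$, the estimates (20), (22) and (25) give
$$\left|\langle\varphi^\sharp,\varsigma^{-1}\mathbf 1_{V_0}\Phi'\,T_q\chi^1\rangle\right|^2\le C\,\frac{\varepsilon^2\rho\log^4\beta}{\gamma}\,\frac k\omega\,\mathcal E(\varphi)=C\,\frac{\varepsilon\log^4\beta}{\gamma}\,k\,\mathcal E(\varphi).$$

It remains to treat $\chi^0$ when $\eta\le1$. This function is invariant under every $R_a(q)$, because each force acts on a single atom. Hence $T_q\chi^0=u\cdot Y$, where
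$$Y=-\varepsilon(\xi\cdot x)\chi^0\xi-\sum_i\zeta_i\left(F_0(q)-F_0(z)\right)_i$$
and the subscript $i$ denotes the component in $E_i$. Expand $Y=\sum_aY_aF_a(q)$ in the basis chosen on $V_0$. The coefficients satisfy $\delta_aY_a=0$ and $|Y_a|\le C\varepsilon|x|(1+|u|^2)$. Therefore
$$\int\varphi^\sharp\,(u\cdot F_a)Y_a\,d\nu=-\frac12\int\delta_a\varphi\,(u\cdot F_a)Y_a\,d\nu .$$
We now apply the Cauchy–Schwarz inequality with the jump part of (7), which gains a factor $\varepsilon$:
$$\left|\langle\varphi^\sharp,\varsigma^{-1}\mathbf 1_{V_0}\Phi'\,T_q\chi^0\rangle\right|^2\le C\varepsilon^3\,\frac k\omega\,\mathcal E(\varphi)\le C\,\frac\varepsilon\gamma\,k\,\mathcal E(\varphi).$$
The last step uses $\omega\ge c\varepsilon\eta$, from (18). Since $\varepsilon/\gamma\le\beta^{\alpha-1/2}$, this proves 4. ∎

### D. Proof of Theorem 1

Let $\varphi$ be a centred function in the domain of $\mathcal L^*$. Define $g$ by $-\mathcal L^*\varphi=kg$, and set $M=\|\varphi\|+\|g\|$. Then $\mathcal E(\varphi)\le kM^2$. Lemma 5, applied to $J\varphi$, gives
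$$\|\varphi^\flat\|^2+\|\varphi^\sharp\|^2\le C\Lambda kM^2=o(M^2).\tag{26}$$
Next, pair the equation with $\Theta$:
$$k\langle g,\Theta\rangle=\langle\varphi,\psi\rangle\langle\psi,-\mathcal L\Theta\rangle-\langle\varphi^\flat,\Pi\mathcal L\Theta\rangle-\langle\varphi^\sharp,\mathcal L\Theta\rangle .$$
By (26) and Lemma 6, the last two terms are $o(kM)$, and $\langle\varphi,\psi\rangle=\langle g,\psi\rangle+o(M)$. Hence
$$\|\varphi-\langle g,\psi\rangle\psi\|=o(M).\tag{27}$$
In particular $M\le C\|g\|$. So $\mathcal L^*$ is bounded below on $L^2_0(\mu)$, and so is $\mathcal L=J\mathcal L^*J$. Both operators are therefore invertible. Since $\|\psi-\psi_0\|\to0$, taking adjoints in (27) gives (4).

By (4), the Riesz projection $\mathcal P$ of $k(-\mathcal L)^{-1}$ for the circle of centre $1$ and radius $1/2$ satisfies $\|\mathcal P-\mathcal P_0\|\to0$. It thus has rank one, and the corresponding eigenvalue tends to $1$. This eigenvalue is real, because the spectrum is invariant under complex conjugation. So $-\mathcal L$ has a simple real eigenvalue $\lambda\sim k$, and $P_t\mathcal P=\mathcal PP_t=e^{-\lambda t}\mathcal P$.

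It remains to bound $P_t$ on the invariant subspace $\ker\mathcal P$. There $\langle\varphi,\psi\rangle=o(\|\varphi\|)$, so $\|\varphi\|^2\le2(\|\varphi^\flat\|^2+\|\varphi^\sharp\|^2)$. For a large constant $C_2$, the functional
$$\mathcal F(\varphi)=C_2\Lambda\|\varphi\|^2-\langle\varphi,\mathcal B\varphi\rangle$$
is comparable to $\Lambda\|\varphi\|^2$. Let $\varphi_t=P_t\varphi$, with $\varphi\in\ker\mathcal P$ in the domain of $\mathcal L$. By Lemma 5,
$$\frac{d}{dt}\mathcal F(\varphi_t)\le-(2C_2-C)\Lambda\,\mathcal E(\varphi_t)-\frac14\|\varphi_t\|^2\le-\frac c\Lambda\,\mathcal F(\varphi_t).$$
By density, $\|P_t(1-\mathcal P)\|\le Ce^{-ct/\Lambda}$, which is (5). ∎

## Conclusion and perspectives

Under Assumptions 1 and 2, replacing forces by elastic bounces keeps the activation energy of the Langevin dynamics but changes the order of the prefactor. When the transition requires work against the short-range forces, the thermostat becomes the limiting step. The friction that maximizes the rate then grows like $\sqrt\beta$. Which situation holds can be read from the matrix $\Gamma$, which needs only the Hessian and one evaluation of the short-range forces at the saddle.

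These are low-temperature results for a fixed system, in which many bounces occur during one passage over the barrier. They do not contradict the room-temperature measurements of [1], where the forces treated by jumps are weak. We have not treated the borderline case $\det\Gamma=0$, singular potentials, continuous symmetries or the time discretization. It would also be interesting to know whether the jumps of [2,3], which can change the kinetic energy, remove the regime $\gamma/\beta$.
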